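# Infinite Divisibility of Hidden Truncation Hyperbolic Distributions and Its Failure Beyond Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite divisibility of the hidden truncation hyperbolic (HTH) distribution is investigated. It is proved that, in four or more dimensions, an HTH distribution is infinitely divisible only when its skewness matrix is zero. The obstruction is traced to the negative sixth cumulant of the half-normal distribution. The dimension is shown to be sharp: in three or fewer dimensions, every HTH distribution with negative index and a sufficiently small skewness matrix is infinitely divisible. Both results hold for any number of hidden variables, and for the skew-$t$ distributions obtained by hidden truncation. Consequently, these families contain distributions that are not infinitely divisible although all of their three-dimensional projections are.

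## 1 Introduction

A distribution is infinitely divisible if, for every $n$, it is the law of a sum of $n$ independent and identically distributed random vectors. This is the condition for it to describe the increments of a Lévy process. Student's $t$-distribution has this property (Grosswald, 1976), as does the generalized hyperbolic distribution in every dimension (Barndorff-Nielsen and Halgreen, 1977). Much of the use of these distributions in finance depends on it (e.g., Eberlein and Keller, 1995).

The generalized hyperbolic distribution is skewed through a mean-variance mixture. Murray, Browne and McNicholas (2017) skew the same symmetric distribution by truncating hidden variables, which gives the hidden truncation hyperbolic (HTH) distribution. It is natural to ask whether infinite divisibility survives this second way of skewing.

Earlier work does not settle the question. Skew-normal distributions are not infinitely divisible (Domínguez-Molina and Rocha-Arteaga, 2007; Kozubowski and Nolan, 2008), and Murillo-Salas and Rubio (2011) extend this to other transformations of the normal density. The obstruction there is a Gaussian tail, which HTH distributions do not have. On the positive side are univariate results for the half-Cauchy distribution (Bondesson, 1987) and a skew-Laplace distribution (Kozubowski and Nolan, 2008). We know of no corresponding result for the HTH distribution or its multivariate skew-$t$ limits.

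The answer given herein depends on the dimension. After some background (Section 2), the characteristic function is expanded at high frequencies (Section 3). Any non-zero skewness matrix is then shown to destroy infinite divisibility in dimension $p\ge4$ (Section 4). For $p\le3$ and negative index, a small skewness matrix preserves it (Section 5). Special cases are considered in Section 6. One positivity statement, whose proof includes a short numerical calculation with explicit error bounds, is proved in the appendix.

## 2 Background

Write $\hat f(t)=\int e^{it\cdot x}f(x)\,dx$, and write $\check\Psi$ for the inverse transform of $\Psi$ as a tempered distribution. The dot product is extended bilinearly to complex vectors. The positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Generalized Inverse Gaussian Distribution

A variable $W\sim\mathrm{GIG}(\psi,\chi,\lambda)$ has density proportional to $w^{\lambda-1}\exp\{-(\psi w+\chi/w)/2\}$ on $w>0$. Unless stated otherwise, $\chi>0$ and either $\psi>0$, or $\psi=0$ and $\lambda<0$.

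The variable $W$ is infinitely divisible. For $\chi=1$ and $\lambda<0$, we have $\log \mathrm E\,e^{-sW}=\int_0^\infty(e^{-sw}-1)n(w)\,dw$, where
$$
n(w)=\frac{e^{-\psi w/2}}{\pi^2w}\int_0^\infty\frac{e^{-wy}\,dy}{y\{J_{|\lambda|}^2(\sqrt{2y})+Y_{|\lambda|}^2(\sqrt{2y})\}}
$$
(Barndorff-Nielsen and Halgreen, 1977; Eberlein and von Hammerstein, 2004). The sum of squared Bessel functions has order $y^{\lambda}$ at zero and $y^{-1/2}$ at infinity. Hence
$$
n(w)\asymp w^{-3/2}\quad(w\le2),\qquad n(w)\asymp w^{\lambda-1}e^{-\psi w/2}\quad(w\ge1).\tag{1}
$$

### 2.2 The Hidden Truncation Hyperbolic Distribution

Let $U$ have $q\ge1$ independent standard half-normal entries, let $Z\sim\mathcal N_p(0,I)$, and let $U$, $Z$ and $W$ be independent. For a positive definite matrix $\Sigma$ and a $p\times q$ skewness matrix $\Lambda$, put
$$
X=\mu+\sqrt W\,(\Lambda U+\Sigma^{1/2}Z).\tag{2}
$$
The HTH distribution is the case $\psi=\chi=\omega$. The case $\psi=0$, $\chi=-2\lambda$ is the canonical fundamental skew-$t$ distribution of Arellano-Valle and Genton (2005), which is a limit of HTH distributions (see McLachlan and Lee, 2019).

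Affine maps preserve infinite divisibility. Passing to $(\chi\Sigma)^{-1/2}(X-\mu)$, we assume in all proofs that $\mu=0$, $\Sigma=I$ and $\chi=1$. Write the columns of $\Lambda$ as $a_j=|a_j|\theta_j$, with $\theta_j$ a unit vector, and put $\varepsilon=\max_j|a_j|$.

Let $h$ be the half-normal characteristic function. For a positive random variable $V$, define
$$
\varphi_V(t)=\mathrm E\Big\{e^{-V\,t\cdot t/2}\prod_{j=1}^qh(\sqrt V\,a_j\cdot t)\Big\}.\tag{3}
$$
Then $X$ has characteristic function $\varphi_W$.

### 2.3 The Half-Normal Distribution

The function $h$ is entire, has real part $e^{-s^2/2}$ on the real line, and satisfies
$$
h'(s)=-sh(s)+i\sqrt{2/\pi}.\tag{4}
$$
Also, $sh(s)\to i\sqrt{2/\pi}$ as $s\to\infty$ in the sectors $|\arg(\pm s)|\le\pi/5$ (Olver et al., 2010, §7.12). By these facts and Cauchy's estimates, there is $\delta_0\in(0,1/8)$ such that $\ell=\log h$ is holomorphic on
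$$
\mathcal S=\{s:|\operatorname{Im}s|<\delta_0(1+|\operatorname{Re}s|)\}
$$
and, on this region,
$$
|h(s)|\asymp(1+|s|)^{-1},\qquad|\ell^{(k)}(s)|\le C_k(1+|s|)^{-k}\quad(k\ge1).\tag{5}
$$
For $s\in\mathcal S$, $v>0$ and $k=0,1,2$, we also have
$$
|h(\sqrt v\,s)|\le Ce^{v},\qquad |(v\partial_v)^kh(\sqrt v\,s)|\le Ce^{v+1/v}|h(s)|.\tag{6}
$$
If $|\operatorname{Re}s|\ge1$, these bounds follow from the behaviour in the sectors. Otherwise $|\operatorname{Im}s|\le1/4$, and they follow from the integral defining $h$.

The cumulant generating function has derivative $t+y(t)$, where $y=\phi/\Phi$ satisfies $y'=-ty-y^2$ and $y(0)=\sqrt{2/\pi}$. Repeated differentiation gives the sixth cumulant
$$
\kappa_6=-\ell^{(6)}(0)=y^{(5)}(0)=-\frac{8(7\pi^2-60\pi+120)}{\pi^3}\approx-0.153.\tag{7}
$$

### 2.4 Infinite Divisibility

The following form of a standard criterion is convenient.

**Proposition 1.** *Let $e^\Psi$ be a characteristic function, with $\Psi$ continuous, $\Psi(0)=0$ and $|\Psi(t)|\le C(1+|t|)$. If $\check\Psi$ is non-negative away from the origin, then $e^\Psi$ is infinitely divisible.*

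*Proof.* Let $u\ge0$ be a Schwartz function with $u(0)=0$, so that $\nabla u(0)=0$. Let $0\le\beta\le1$ be a smooth cutoff equal to one near zero. Scaling and the growth bound give $\langle\check\Psi,u\beta(\cdot/\rho)\rangle=O(\rho^2\rho^{-1})$ as $\rho\to0$. The remaining part of $u$ has non-negative pairing with $\check\Psi$, so $\langle\check\Psi,u\rangle\ge0$.

Take $u(x)=|\sum c_ke^{it_k\cdot x}|^2e^{-\tau|x|^2}$ with $\sum c_k=0$, and let $\tau\to0$. This gives $\sum c_k\bar c_l\Psi(t_k-t_l)\ge0$. By Schoenberg's theorem, $e^{s\Psi}$ is positive definite for every $s>0$. ∎

## 3 The Characteristic Function at High Frequencies

Put
$$
z=\sqrt{1+t\cdot t},\qquad s_j=s_j(t)=\frac{a_j\cdot t}{\sqrt z},\qquad d(\xi)=\sqrt{|\xi|}+\min_j|\theta_j\cdot\xi|.
$$

**Proposition 2.** *Fix $A>0$, and suppose that the law of $V$ on $(0,1]$ is a positive multiple of that of $W$. There are $\delta,r_0,c_V>0$ with the following property. If $\varepsilon\le A$, $\xi\in\mathbb R^p$ and $r=|\xi|\ge r_0$, then on the complex ball $B_\xi=\{t:|t-\xi|<\delta d(\xi)\}$ we have $s_j\in\mathcal S$ and*
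$$
\varphi_V(t)=c_V\,z^{-\lambda-1/2}\exp\Big\{-z+\sum_{j=1}^q\ell(s_j)+\mathcal E(t)\Big\}.\tag{8}
$$
*Here $\mathcal E$ is holomorphic and $|\mathcal E|\le C/r$. In particular, its derivatives of order $k$ at $\xi$ are $O\{r^{-1}d(\xi)^{-k}\}$. All bounds are uniform in $\Lambda$.*

*Proof.* On $B_\xi$, we have $z=r\{1+O(\delta+r^{-2})\}$. With the real number $\sigma_j=a_j\cdot\xi/\sqrt r$, it follows that
$$
|s_j-\sigma_j|\le C(\delta+r^{-2})(1+|\sigma_j|).\tag{9}
$$
For small $\delta$ and large $r_0$, therefore, $s_j\in\mathcal S$. Likewise, $a_j\cdot t/\sqrt r\in\mathcal S$ and $\operatorname{Re}(t\cdot t)\ge r^2/2$.

By (6), the integrand in (3) is bounded by $Ce^{-Vr^2/4+qVr}\le Ce^{-Vr^2/8}$. Thus $\varphi_V$ is holomorphic on $B_\xi$, and the event $V>1$ contributes $O(e^{-r^2/8})$. The leading term of (8) has modulus at least $e^{-Cr}$, so it suffices to treat $V=W$.

Substituting $w=e^u/z$ for real $t$, and continuing analytically, gives
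$$
\varphi_W(t)=cz^{-\lambda}\int_{-\infty}^\infty e^{-z\cosh u}g(u)\,du,\qquad
g(u)=e^{\lambda u+(1-\psi)e^u/(2z)}\prod_jh(e^{u/2}s_j).
$$
By (6), $|g''(u)|\le Ce^{C\cosh u}\prod_j|h(s_j)|$. Now apply Taylor's formula to $g$ at zero. The constant term contributes
$$
\sqrt{2\pi/z}\,e^{-z}\prod_jh(s_j)\,\{1+O(r^{-1})\}
$$
to the integral. The linear term contributes zero, and the remainder contributes $O\{r^{-3/2}|e^{-z}\prod_jh(s_j)|\}$. This proves (8). The derivative bounds are Cauchy's estimates. ∎

## 4 Four or More Dimensions

Near the hyperplane orthogonal to $a_j$, the term $\ell(s_j)$ varies over distances of order $\sqrt r$, whereas $z$ varies over distances of order $r$. High derivatives of $\log\varphi_W$ are therefore governed there by the half-normal cumulants.

**Theorem 1.** *If $p\ge4$, the vector $X$ in (2) is infinitely divisible if and only if $\Lambda=0$.*

*Proof.* If $\Lambda=0$, then $X$ is a Brownian motion evaluated at an independent infinitely divisible time, so it is infinitely divisible.

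Conversely, suppose that $a_1\ne0$ and that $X$ is infinitely divisible, with exponent $\Psi=\log\varphi_W$ and Lévy measure $\nu$. Let $\partial$ denote differentiation in the direction $\theta_1$. Choose a three-dimensional subspace $H$ orthogonal to $\theta_1$. Let $\eta$ be a smooth, even, compactly supported probability density with $\hat\eta\ge0$. By the Lévy–Khintchine formula,
$$
g(t):=-\partial^6(\Psi*\eta)(t)=\int e^{it\cdot x}(\theta_1\cdot x)^6\hat\eta(x)\,\nu(dx).
$$
This is the Fourier transform of a finite positive measure, so
$$
\int_Hg(t)e^{-\tau|t|^2}dt\ge0\qquad\text{for all }\tau>0.\tag{10}
$$

Fix a unit vector $u\in H$ and a point $y$ in the support of $\eta$. Put $\xi=ru-y$ and let $r\to\infty$. In (8), the sixth derivatives at $\xi$ of $z$, $\log z$ and $\mathcal E$ are all $O(r^{-4})$. For the other terms, consider
$$
\zeta\longmapsto\ell\{s_j(\xi+\zeta\sqrt r\,\theta_1)\}-\ell\{s_j(\xi)\},\qquad|\zeta|<\delta/2.
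$$
By (5) and (9), these holomorphic functions are bounded uniformly in $r$, $u$ and $y$. There are two cases:

- If $a_j\cdot u=0$, they converge to $\ell(\zeta\,a_j\cdot\theta_1)$.
- If $a_j\cdot u\ne0$, the two arguments of $\ell$ have ratio tending to one, so the functions converge to zero by (5).

By Vitali's theorem, their sixth derivatives at zero also converge. Averaging over $y$, we find that $r^3g(ru)$ is uniformly bounded and, by (7),
$$
\lim_{r\to\infty}r^3g(ru)=\kappa_6\sum_{j:\,a_j\cdot u=0}(a_j\cdot\theta_1)^6\le\kappa_6|a_1|^6<0.
$$
By dominated convergence, the mean of $g$ over the sphere of radius $r$ in $H$ is at most $-cr^{-3}$ for large $r$. Because $H$ is three-dimensional, the integral in (10) tends to $-\infty$ as $\tau\to0$. This is a contradiction. ∎

## 5 Three or Fewer Dimensions

### 5.1 Overview

**Theorem 2.** *Let $p\le3$ and $\lambda<0$. There is $\varepsilon_0>0$, depending only on $q$, $\lambda$ and $\psi\chi$, such that $X$ is infinitely divisible whenever every column of $\Sigma^{-1/2}\Lambda$ has norm at most $\varepsilon_0$.*

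By adding zero rows to $\Lambda$ and taking marginals, it suffices to consider $p=3$. Throughout this section, $\varepsilon\le1$, constants do not depend on $\Lambda$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $\Lambda$.

We split $W$ into its small and large jumps, as is usual when comparing a distribution with its Lévy measure (e.g., Embrechts, Goldie and Veraverbeke, 1979). Let $n_T(w)=n(w)1_{\{w>T\}}$. Splitting the convolution at $w/2$ and using (1) gives $n_T*n_T\le CT^\lambda n_T$. We may therefore fix $T\ge2$ so that $\gamma=\sum_{k\ge1}n_T^{*k}/k!$ satisfies $n_T\le\gamma\le2n_T$ and
$$
\gamma*\gamma\le2^{-q-4}\gamma,\qquad\gamma(w)\le Ce^{Cs}\gamma(w+s)\quad(s\ge0).\tag{11}
$$

Write $W=V+V'$ with independent summands, where $V$ has Lévy density $n-n_T$. The law of $V'$ is $c_0$ times the sum of a unit mass at zero and $\gamma(w)\,dw$, for some $c_0>0$. The variable $V$ has all exponential moments, and Proposition 2 applies to it.

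### 5.2 Small Jumps

In three dimensions, the effect of skewing on the small jumps is not uniformly small relative to the symmetric Lévy density. However, its leading part has the right sign, because of the following fact.

**Proposition 3.** *There is a continuous function $K$ on $[0,\infty)$, with $|K(r)|\le Ce^{-\sqrt r}$, such that*
$$
\ell^{(4)}(s)=\int_0^\infty x^3K(x^2)e^{isx}dx\qquad(s\in\mathbb R),
$$
*and $K(|\cdot|)$ has a positive Fourier transform on $\mathbb R^2$.*

The proof is in the appendix. Write $t=(t_1,t')\in\mathbb R\times\mathbb R^2$ and, for $\alpha>0$, put
$$
P_\alpha(t)=\partial_1^4\,\ell\big(\alpha t_1/\sqrt{|t'|}\big)=\alpha^4\int_0^\infty u^3K(u^2|t'|)e^{i\alpha ut_1}du.
$$
By (5) and a change of variable,
$$
\int|P_\alpha(t)|\,dt_1=C\alpha^3|t'|^{-3/2},\tag{12}
$$
so $P_\alpha$ is locally integrable and tempered.

For each $u$, the function $K(u^2|t'|)e^{i\alpha ut_1}$ is positive definite in $t$. Pair $P_\alpha$ with a Schwartz function and integrate first in $t_1$. The remaining integral in $(u,t')$ converges absolutely, so Fubini's theorem gives $\check P_\alpha\ge0$.

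Let $\varphi_V^0(t)=\exp\int_0^T(e^{-w\,t\cdot t/2}-1)n(w)\,dw$, which is $\varphi_V$ at $\Lambda=0$.

**Proposition 4.** *Fix $b>0$. For small $\varepsilon$, the following statements hold.*

*(a) On the tube $|\operatorname{Im}t|\le b+2$, the function $\varphi_V$ has no zeros and $|1/\varphi_V(t)|\le Ce^{C|t|}$.*

*(b) The function $D=\log(\varphi_V/\varphi_V^0)$, with $D(0)=0$, satisfies $|\check D(x)|\le o(1)e^{-b|x|}$ on $|x|>1/2$.*

*(c) As distributions on $x\ne0$, we have $\check D\ge-o(1)|x|^{-4}$.*

*Proof.* (a) As $\varepsilon\to0$, the entire functions $\varphi_V$ converge locally uniformly to $\varphi_V^0$, which has no zeros. This covers any bounded part of the tube, and Proposition 2 covers the rest. It also shows that $D\to0$ locally uniformly, together with its derivatives.

(b) Apply (8) to $\Lambda$ and to the zero matrix, using the same $\theta_j$. Up to an additive constant,
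$$
D=\sum_j\ell(s_j)+O(r^{-1})\qquad\text{on }B_\xi.\tag{13}
$$
The right-hand side is $O(\log r)$, and $B_\xi$ has radius at least $\delta\sqrt r$. Hence $\partial_k^8D(\xi+i\tau)=O(r^{-4}\log r)$ for $|\tau|\le b$ and $k=1,2,3$. This bound is integrable at infinity in $\mathbb R^3$, so
$$
\int|\partial_k^8D(\xi+i\tau)|\,d\xi=o(1)
$$
uniformly in $|\tau|\le b$. Shifting the inversion integral to $\tau=-bx/|x|$ gives $|x_k^8\check D(x)|\le o(1)e^{-b|x|}$, and (b) follows.

(c) For real $t$, write $r=|t|$ and put
$$
\Delta_j(t)=r^{-2}(\sqrt r+|\theta_j\cdot t|)^{-2}.
$$
Summing over dyadic shells gives $\int_{r>R}\Delta_j=O(R^{-1/2})$. Thus a family of functions tends to zero in $L^1(\mathbb R^3)$ if it does so on bounded sets and is $O(\sum_j\Delta_j)$ for large $r$.

Put $L_j=\ell(s_j)$. By (13), $\partial_k^4(D-\sum_jL_j)=O\{r^{-1}d(t)^{-4}\}=O(\sum_j\Delta_j)$. Therefore
$$
\Big\|\partial_k^4\Big(D-\sum_jL_j\Big)\Big\|_1=o(1),\qquad k=1,2,3.\tag{14}
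$$
Now fix $j$ with $a_j\ne0$, and choose coordinates in which $a_j=(\alpha,0,0)$ with $\alpha>0$. We claim that
$$
\|\partial_1^4L_j-P_\alpha\|_1+\|\partial_2^4L_j\|_1+\|\partial_3^4L_j\|_1=o(1).\tag{15}
$$
On bounded sets, the derivatives of $L_j$ tend to zero uniformly, and (12) handles $P_\alpha$. It remains to bound the three functions by $C\Delta_j$ for large $r$.

The functions $s^k\ell^{(k)}(s)$, $k\ge1$, are bounded. The chain rule therefore shows that $\partial_2^4L_j$ and $\partial_3^4L_j$ are $O(r^{-4})=O(\Delta_j)$. Where $|t_1|\ge|t'|$, the same is true of $\partial_1^4L_j$ and $P_\alpha$.

Where $|t_1|<|t'|$, put $d=\sqrt r+|t_1|$ and let $t_1$ vary in a complex disc of radius $\delta d$. On this disc, $z/|t'|=1+O(d^2/r^2)$. For small $\delta$, the segment joining $s_j$ to $\alpha t_1/\sqrt{|t'|}$ lies in $\mathcal S$, and its points have modulus comparable to $|s_j|$. By (5),
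$$
L_j-\ell\big(\alpha t_1/\sqrt{|t'|}\big)=O(d^2/r^2).
$$
Cauchy's estimate gives $\partial_1^4L_j-P_\alpha=O(r^{-2}d^{-2})=O(\Delta_j)$, which proves (15).

Inverting (15) shows that $(x_1^4+x_2^4+x_3^4)\check L_j$ differs from the non-negative distribution $\check P_\alpha$ by a function that is uniformly $o(1)$. Hence $\check L_j\ge-o(1)|x|^{-4}$ on $x\ne0$. By (14), $|\check D-\sum_j\check L_j|\le o(1)|x|^{-4}$ there. Summing proves (c). ∎

### 5.3 Large Jumps

Let $m_w$ be the law of $\sqrt w\,\Lambda U$, and let $m_w^{(j)}$ be this law with the $j$th column omitted. Let $N_w$ be the $\mathcal N_3(0,wI)$ density, and put
$$
f_w=m_w*N_w,\qquad F=\int_T^\infty\gamma(w)f_w\,dw.
$$
The density $\rho_w$ of $\sqrt w\,U_1$ satisfies
$$
\rho_u*\rho_v\le2\rho_{u+v},\qquad\rho_u\le(v/u)^{1/2}\rho_v\quad(u\le v).\tag{16}
$$
These inequalities may be applied to each hidden coordinate. Also, for $u<v$,
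$$
N_u(x-y)\le(v/u)^{3/2}e^{|y|^2/\{2(v-u)\}}N_v(x).\tag{17}
$$
It follows that $f_u*f_v\le2^qf_{u+v}$, and that $f_w(x-y)\le e^{C|y|}f_{w+|y|}(x)$ for $w\ge T$. By (11), there is $b>0$, independent of $\Lambda$, such that
$$
F*F\le F/16,\qquad F(x-y)\le Ce^{b|y|}F(x),\qquad F(x)\ge ce^{-b|x|}.\tag{18}
$$
The last inequality follows from the second because $F(0)\ge c$. This value of $b$ is used from now on.

**Proposition 5.** *For small $\varepsilon$, we have $\varphi_W=c_0\varphi_V\exp(\hat\Theta)$, where $\Theta$ is integrable and $\Theta\ge F/4$.*

*Proof.* Conditioning on $V'$ gives $\varphi_W=c_0\varphi_V(1+\hat F+\hat G)$, where
$$
\hat G=\frac{\hat N_1}{\varphi_V}\int_T^\infty\gamma(w)\,\mathrm E\Big\{\hat N_{w+V-1}\int_0^V\partial_u(\hat m_{w+u}-\hat m_w\hat m_u)\,du\Big\}dw.
$$
By (4),
$$
\partial_u\hat m_u=\sum_j\Big\{-\frac{(a_j\cdot t)^2}{2}\hat m_u+\frac{i\,a_j\cdot t}{\sqrt{2\pi u}}\hat m_u^{(j)}\Big\}.
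$$
Thus $G$ is a finite linear combination, with fixed coefficients, of convolutions $\eta*g$. Here
$$
\hat\eta=\frac{(a_j\cdot t)^k\hat N_1}{\varphi_V}\quad(k=1,2),\qquad
g=\int_T^\infty\gamma(w)\,\mathrm E\int_0^V\sigma*N_{w+V-1}\,du\,dw,
$$
and $\sigma$ is one of the four positive measures
$$
m_{w+u},\qquad m_w*m_u,\qquad u^{-1/2}m_w*m_u^{(j)},\qquad(w+u)^{-1/2}m_{w+u}^{(j)}.
$$
In each case,
$$
\sigma*N_{w+V-1}\le C(1+u^{-1/2})(1+V)^Cf_{w+V}.\tag{19}
$$
For the first three measures, this follows directly from (16) and (17). For the fourth, (17) gives $N_{w+V-1}(x)\le CN_{w+V}(x-ya_j)$ for $0\le y\le1$. On this interval, $\rho_{w+u}(y)\ge c(w+u)^{-1/2}$. Integrating in $y$ restores the omitted column, and (16) then gives (19).

By (11), (19) and the exponential moments of $V$, we have $0\le g\le CF$. Proposition 4(a) and a contour shift give $|\eta(x)|\le C\varepsilon e^{-(b+1)|x|}$. Hence $|G|\le C\varepsilon F$ by (18).

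The function $G$ is real, so $F/2\le F+G\le3F/2$ for small $\varepsilon$. By (18), $(F+G)^{*k}\le\frac32(\frac3{32})^{k-1}F$. Therefore
$$
\Theta=\sum_{k\ge1}\frac{(-1)^{k-1}}k(F+G)^{*k}
$$
converges in $L^1$, is at least $F/4$, and satisfies $\exp(\hat\Theta)=1+\hat F+\hat G$. ∎

### 5.4 Proof of Theorem 2

We have $\varphi_W=e^\Psi$, where $\Psi=\log c_0+\log\varphi_V^0+D+\hat\Theta$. By (8), $\Psi(t)=O(1+|t|)$. Away from the origin,
$$
\check\Psi=\int_0^TN_w\,n(w)\,dw+\Theta+\check D.
$$
The first two terms are positive. On $0<|x|<1$, restricting the integral to $|x|^2\le w\le2|x|^2$ and using (1) shows that the first term is at least $c|x|^{-4}$. Proposition 4(c) then gives $\check\Psi\ge0$ there for small $\varepsilon$.

On $|x|>1/2$, we have $\Theta\ge ce^{-b|x|}$ by (18), and Proposition 4(b) again gives $\check\Psi\ge0$ for small $\varepsilon$. Proposition 1 completes the proof. ∎

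## 6 Special Cases

### 6.1 Skew-$t$ Distributions

Taking $\psi=0$ gives the following result. It includes the skew-$t$ distributions of Azzalini and Capitanio (2003), where $q=1$, and of Sahu, Dey and Branco (2003), where $\Lambda$ is diagonal.

**Corollary 1.** *Fix $q$ and the degrees of freedom. An infinitely divisible $p$-variate canonical fundamental skew-$t$ distribution with $\Lambda\ne0$ exists if and only if $p\le3$. The same is true of HTH distributions with fixed $q$, $\omega>0$ and $\lambda<0$.*

### 6.2 Projections

Infinite divisibility cannot in general be checked on projections (Dwass and Teicher, 1957). This already happens for slightly skewed Cauchy vectors in four dimensions.

**Corollary 2.** *Let $p\ge4$, $\lambda<0$ and $\Lambda\ne0$. If the columns of $\Sigma^{-1/2}\Lambda$ have norm at most $\varepsilon_0$, then $X$ is not infinitely divisible, but $AX$ is infinitely divisible for every matrix $A$ of rank at most three.*

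*Proof.* After standardization, $A$ factors through an orthogonal projection of rank three. Such a projection preserves the form (2) and does not increase the column norms. Apply Theorems 1 and 2. ∎

### 6.3 Limiting Cases

Theorem 1 requires $\chi>0$. If $q=1$ and $W$ is exponential with mean two, then $\sqrt W\,U$ is standard exponential and (3) becomes
$$
\varphi_W(t)=\frac1z\cdot\frac1{z-i\,a_1\cdot t}.
$$
Both $1-z$ and $1-z+i\,a_1\cdot t$ are normal inverse Gaussian exponents. Each factor is thus the characteristic function of a Lévy process at an independent exponential time. This Laplace limit is therefore infinitely divisible in every dimension.

Theorem 2 requires some restriction on $\Lambda$. Fix $\Lambda\ne0$ and $\lambda$, and let $\psi=\chi=\omega\to\infty$. Then $X$ converges in distribution to a non-Gaussian vector with Gaussian tail bounds, which is not infinitely divisible (Sato, 1999, §26). Weak limits preserve infinite divisibility, so $X$ is not infinitely divisible for large $\omega$, whatever the dimension.

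## 7 Conclusion

The two ways of skewing a symmetric hyperbolic distribution were shown to differ in a basic respect. Mean-variance mixing always preserves infinite divisibility, whereas hidden truncation can preserve it in three dimensions and never does so in four or more. This does not affect clustering, but it excludes HTH and hidden truncation skew-$t$ distributions with $\Lambda\ne0$ as increment laws of Lévy processes when $p\ge4$.

For $p\le3$, the full set of infinitely divisible parameters has not been determined. In particular, $\varepsilon_0$ is not explicit, and the argument for large jumps does not cover $\lambda\ge0$.

## Appendix: Proof of Proposition 3

Notation in this appendix is local. Let $M(s)=\int_0^\infty e^{-sx-x^2/2}dx$ be Mills' ratio, so that $h(s)=\sqrt{2/\pi}\,M(-is)$ and $M'=sM-1$.

### A.1 Zeros of Mills' Ratio

On the closed right half-plane, $\operatorname{Re}M>0$, because it is the Poisson integral of a Gaussian function. The zeros of $M$ therefore come in pairs $-\zeta,-\bar\zeta$, with $\zeta=a+ib$ and $a,b>0$. Since $M(\zeta)+M(-\zeta)=\sqrt{2\pi}e^{\zeta^2/2}$, they are determined by
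$$
J(\zeta):=\zeta^2/2+\log\{\sqrt{2\pi}/M(\zeta)\}=2\pi in,\qquad n\in\mathbb Z.
$$
The derivative $J'=1/M$ has positive real part, so $J$ is injective on the right half-plane. Each $n$ thus gives at most one zero, and that zero is simple. The value $n=0$ is excluded because $\bar\zeta$ would be a second solution. Imaginary parts give $|ab-2\pi n|<\pi/2$, so $n\ge1$ and $ab>3\pi/2$.

Laplace's continued fraction $1/M(\zeta)=\zeta+1/(\zeta+2/(\zeta+\cdots))$ gives $|1/M(\zeta)|\le|\zeta|+1/a\le1.22|\zeta|$. Real parts then give $b^2-a^2\le\log(10|\zeta|^2)$. If $b\ge2a$, the left-hand side is at least $3|\zeta|^2/5$, which is impossible because $|\zeta|^2\ge2ab>9$. Hence $b<2a$, and the zero with index $n$ satisfies
$$
(\operatorname{Re}\zeta_n)^2>\pi(n-1/4).\tag{20}
$$
The first zero of $\operatorname{erfc}$ is tabulated (Olver et al., 2010, §7.13(ii)). It gives $\zeta_1\approx1.9160+2.8164i$, and we use only $\operatorname{Re}\zeta_1>1.9$.

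### A.2 The Kernel

Put $\rho(x)=xe^{-x^2/2}$, and let $k$ solve the Volterra equation $k=\rho'+\rho*k$ on $[0,\infty)$. The Neumann series shows that $k$ extends to an entire function and grows at most exponentially on $[0,\infty)$. Its Laplace transform is $R=-M'/M$, which satisfies $R'=R^2+sR-1$. Thus $k'=-xk-k*k$ and $k(0)=1$. Comparing coefficients gives $k(x)=K(x^2)$, where
$$
K(r)=\sum_{n\ge0}\frac{(-1)^nc_nr^n}{(2n)!},\qquad c_0=1,\qquad c_{n+1}=(2n+1)c_n+\sum_{j=0}^nc_jc_{n-j}.\tag{21}
$$
The numbers $c_n=1,2,10,74,706,\ldots$ are the even moments of an associated Hermite weight (Askey and Wimp, 1984). The function $k(x)/x$ is a signed Lévy density in the sense of Lindner, Pan and Sato (2018).

We have $2n+2\le c_{n+1}/c_n\le2n+4$. The lower bound is immediate. For the upper bound, induction shows that the preceding ratios are non-decreasing. Hence $c_jc_{n-j}\le2c_{n-1}\le c_n/n$ for $0<j<n$, which suffices.

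Because $M$ is entire of order two, Hadamard's theorem gives $(\log M)^{(4)}(s)=-6\sum(s+\zeta)^{-4}$, summed over all zeros $-\zeta$. The left-hand side is the Laplace transform of $x^3k(x)$. By (20) and uniqueness of Laplace transforms,
$$
K(r)=-2\operatorname{Re}\sum_ne^{-\zeta_n\sqrt r},\qquad r>0.\tag{22}
$$
This gives the decay of $K$ and, by analytic continuation, the formula for $\ell^{(4)}$. It remains to prove that the two-dimensional transform $\hat K_2(y)$ of $K(|\cdot|)$ is positive at every radius $y\ge0$.

### A.3 Positivity for $y\ge1$

Define
$$
\mathcal C(v)=\int_0^\infty rK(r)\cos(vr)\,dr,\qquad S(v)=\int_0^\infty rK(r)\sin(vr)\,dr.
$$
Put $b_n=(n+1)!\,c_n/(2n)!$, so that $b_0,\ldots,b_3$ are $1,\,2,\,5/2,\,37/15$. The bound on $c_{n+1}/c_n$ gives
$$
\frac{b_{n+1}}{b_n}\le\frac{(n+2)^2}{(n+1)(2n+1)},
$$
which is less than one for $n\ge3$ and tends to $1/2$.

The Laplace transform of $rK(r)$ is $\sum(-1)^nb_ns^{-n-2}$ for $\operatorname{Re}s>1/2$. By continuation, this also holds for $\operatorname{Re}s\ge0$, $|s|>1/2$. Setting $s=iv$ gives two alternating series, so that
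$$
-\mathcal C(v)\ge v^{-2}-\tfrac52v^{-4},\qquad S(v)\ge2v^{-3}-\tfrac{37}{15}v^{-5}\qquad(v\ge1).\tag{23}
$$
It also gives $\mathcal C(v)=O(v^{-2})$ and $S(v)=O(v^{-3})$.

The three-dimensional transform of $K(|\cdot|)$ is $4\pi S(v)/v$. Integrating out one coordinate and using (23), we obtain
$$
\hat K_2(y)=2\int_{-\infty}^\infty\frac{S(\sqrt{y^2+u^2})}{\sqrt{y^2+u^2}}\,du\ge\frac{2\pi}{y^3}\Big(1-\frac{37}{40y^2}\Big)>0\qquad(y\ge1).
$$

### A.4 Positivity for $y\le1$

Since $\hat K_2(y)=\int_0^{2\pi}\mathcal C(y\cos\theta)\,d\theta$, it suffices to show that $\mathcal C(v)>0$ for $0\le v\le1$. Poisson summation for $|r|K(|r|)$, with step two, gives
$$
\mathcal C(v)=\sum_{n\ge1}w_n\cos(2nv)-\sum_{m\ne0}\mathcal C(v+\pi m),\qquad w_n=4nK(2n).\tag{24}
$$

The sums $\sum_{m\ne0}(v+\pi m)^{-2}$ and $\sum_{m\ne0}(v+\pi m)^{-4}$ are power series in $v^2$ with positive coefficients. The first is $\csc^2v-v^{-2}\ge1/3+v^2/15$. The second is $\csc^4v-\frac23\csc^2v-v^{-4}$, which equals $1/45$ at zero and is less than $0.0531$ at one. It is therefore at most $1/45+0.031v^2$. By (23),
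$$
-\sum_{m\ne0}\mathcal C(v+\pi m)>0.26\qquad(0\le v\le1).\tag{25}
$$

The series (21) has rational terms that alternate and eventually decrease, so each $w_n$ can be enclosed between consecutive partial sums. The following values have error less than $0.001$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_n$ | 0.261 | −0.278 | −0.167 | 0.017 | 0.079 | 0.059 |
| $w_{n+6}$ | 0.019 | −0.008 | −0.017 | −0.015 | −0.009 | −0.003 |

For the remaining terms, (20), (22) and $\operatorname{Re}\zeta_1>1.9$ give
$$
\sum_{n\ge13}|w_n|\le4\sum_j\int_{\sqrt{24}}^\infty x^3e^{-x\operatorname{Re}\zeta_j}dx<0.035.
$$
Here $j=1$, $j=2$ and $j\ge3$ contribute less than $0.0315$, $0.0028$ and $0.0002$, respectively.

Let $Q(\theta)=\sum_{n=1}^7\tilde w_n\cos n\theta$, where the $\tilde w_n$ are the tabulated numbers. At $\theta=0,0.2,\ldots,2$, its values to three decimals are
$$
-0.010,\ -0.059,\ -0.109,\ 0.000,\ 0.264,\ 0.504,\ 0.553,\ 0.413,\ 0.206,\ 0.030,\ -0.104.
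$$
Moreover, $|Q''|\le\sum_{n\le7}n^2|\tilde w_n|<8.2$. Linear interpolation between these points therefore has error at most $8.2(0.2)^2/8=0.041$, and so $Q\ge-0.151$ on $[0,2]$.

The tabulated terms with $8\le n\le12$ have total modulus $0.052$, and the twelve rounding errors total at most $0.012$. The first sum in (24) is thus at least
$$
-0.151-0.052-0.012-0.035=-0.25.
$$
With (25), this gives $\mathcal C(v)>0$ on $[0,1]$. ∎
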